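\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,paralist}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\probm}{\mathbb{P}}
\newcommand{\expv}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\while}[2]{\textbf{while }#1\textbf{ do }#2\textbf{ od}}

\title{Exact Criteria and Decision Procedures for Almost-Sure Termination of Balanced Two-Variable Probabilistic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider programs over two integer variables whose assignments add random increments, in the critical regime of non-degenerate zero-mean noise.
First, we prove that almost-sure termination is decidable for a single loop with a linear guard whose body selects an increment by polynomial branching and by demonic and angelic choice. Here every increment must have zero mean, a finite third moment and rational covariance, and must allow the four unit steps.
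Second, we give a necessary and sufficient criterion for arbitrarily nested loops with linear tests, finitely supported increments and no non-determinism. Here every cycle that can repeat far from the test boundaries must have zero mean and non-singular covariance. The criterion is decidable for two-counter programs, and for all linear tests under the weak Schanuel conjecture.
Finally, we show that removing the conjecture would decide instances of the four exponentials problem, and that allowing singular covariances makes termination undecidable.
\end{abstract}

\section{Introduction}

\noindent{\em Probabilistic Programs.}
A probabilistic program is an imperative program that can draw random samples. If its assignments add samples to integer variables, then it describes a random walk whose step distribution is selected by the control flow. Queues and randomized protocols with counters are often modelled in this way.

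\smallskip\noindent{\em Termination Problems.}
A program is \emph{almost-surely terminating} if it halts with probability~1. This property is undecidable~\cite{KK15}, and two counters already suffice for that. It is particularly delicate when the increments have zero mean. Then the expected running time is typically infinite, and termination is caused by fluctuations alone.

\smallskip\noindent{\em Previous Results.}
Three lines of work are relevant.
\begin{compactitem}
\item \emph{Proof rules.} Ranking supermartingales~\cite{CS13,CFNH16} prove that the expected running time is finite. Other rules go beyond this case~\cite{MMKK18}, treat nested loops modularly~\cite{HFCG19}, or are complete relative to arithmetic~\cite{MS25}. They do not yield decision procedures.
\item \emph{Zero-mean loops.} Huang, Fu and Chatterjee~\cite{HFC18} prove termination of incremental loops from a linear progress function and the Central Limit Theorem. They point out that conditional branches, non-determinism and nested loops each destroy the independence that this argument needs.
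\item \emph{Decidable classes.} Almost-sure termination is decidable for one counter~\cite{EWY10}, for loops with constant increments and one linear inequality as guard~\cite{GGH19}, and for multi-counter automata that stop when some counter becomes zero~\cite{BKKNK14}.
\end{compactitem}

\smallskip\noindent{\em Our Contributions.}
We address the three obstacles named in~\cite{HFC18} for two variables, with conditions that are both necessary and sufficient.
\begin{compactitem}
\item {\em Branches and Non-determinism.} A \emph{balanced loop} has a linear guard and a body with polynomial tests and demonic and angelic choices. Each path through the body adds one increment, which has zero mean, a finite third moment and all four unit steps. Termination is determined by the number of valuations that violate the guard and by the sign of one real number, the \emph{index} (Theorem~\ref{thm:loop}).
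\item {\em Nested Loops.} A \emph{balanced program} has arbitrary nesting, linear tests, finitely supported increments and no non-determinism. The cycles that can repeat far from all test boundaries must have zero mean and non-singular covariance. Near the boundaries the increments are unrestricted. Termination is determined by reachability and by the signs of finitely many \emph{gains} (Theorem~\ref{thm:nested}).
\item {\em Algorithmic Methods.} These signs can involve $\pi$ and logarithms, and the value zero does occur. Using Baker's theorem, we decide almost-sure termination of balanced loops with rational covariances (Theorem~\ref{thm:decloop}) and of balanced two-counter programs. For general balanced programs our algorithm is correct whenever it halts, and it always halts under the weak Schanuel conjecture (Theorem~\ref{thm:decnested}).
\end{compactitem}

\smallskip\noindent{\em Recent Related Work.}
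Meyer and Giesl~\cite{MG25} decide finiteness of the expected running time for loops that choose randomly between two commuting diagonalizable linear updates. The closest mathematical results classify zero-drift walks in a quadrant~\cite{FMM95,AFM95}. As far as we know, no earlier procedure decides almost-sure termination in the zero-mean regime for two unbounded variables that are both tested under arbitrary control flow. Section~\ref{sec:related} gives further comparisons and the origins of our tools.

\section{Preliminaries}

\subsection{Basic Notations and Concepts}

We write $v=(x,y)=r\,e(\theta)$ with $r=|v|$ and $e(\theta)=(\cos\theta,\sin\theta)$, and we put $e^\perp(\theta)=(-\sin\theta,\cos\theta)$. The change of a quantity $V$ in one step is $\Delta V$, and $\expv\Delta V$ is its conditional expectation. The letter $\lambda$ denotes a positive constant that may vary from line to line.

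\smallskip\noindent{\bf Supermartingales.}
A run \emph{escapes} if $|v|\to\infty$ along it. Let $V\ge0$ be a function of the configuration with $\expv\Delta V\le0$ outside a set $D$. The convergence and stopping theorems~\cite{Wil91} give two facts.
\begin{compactitem}
\item[(S1)] If $V\to\infty$ as $r\to\infty$, then almost no run escapes while visiting $D$ only finitely often.
\item[(S2)] If $V\ge a>0$ on $D$, then $D$ is visited with probability at most $V(\mathrm{start})/a$.
\end{compactitem}

\smallskip\noindent{\bf Logarithmic Functions.}
For a positive definite $2\times2$ matrix $C$, put $b(\theta)=e^{\mathrm T}Ce^\perp$ and $c(\theta)=(e^\perp)^{\mathrm T}Ce^\perp>0$.

\begin{lemma}\label{lem:polar}
If $u=\log r+g(\theta)$, then
\begin{equation}\label{eq:polar}
r^2\tr(CD^2u)=(cg'+b)'.
\end{equation}
If this vanishes on $[\alpha,\beta]$, where $0<\beta-\alpha<\pi$, then $g'=(\kappa-b)/c$ for a constant $\kappa$, and
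\begin{equation}\label{eq:integral}
g(\beta)-g(\alpha)=\frac{\kappa\,\varphi}{\sqrt{\det C}}+\frac12\log\frac{c(\beta)}{c(\alpha)} ,
\end{equation}
where $\varphi$ is the angle between $C^{-1/2}e(\alpha)$ and $C^{-1/2}e(\beta)$.
\end{lemma}
\begin{proof}
In the frame $(e,e^\perp)$, the matrix $r^2D^2u$ has diagonal $(-1,1+g'')$ and off-diagonal entry $-g'$. Since $c'=-2b$ and $b'=c-e^{\mathrm T}Ce$, this gives~\eqref{eq:polar}. The argument of $C^{-1/2}e(\theta)$ has derivative $\sqrt{\det C}/c$, and $-b/c=\frac12(\log c)'$. This gives~\eqref{eq:integral}.\qed
\end{proof}

If $C$, $e(\alpha)$ and $e(\beta)$ are algebraic, then $i\varphi$ is a logarithm of an algebraic number.

\smallskip\noindent{\bf Logarithms of Algebraic Numbers.}
Baker's theorem~\cite[Theorem 3.1]{Bak75} states that a linear form $\sum_k\beta_k\log\alpha_k$ with algebraic $\beta_k$ and non-zero algebraic $\alpha_k$ is either zero or larger in modulus than an effectively computable positive bound. So the sign of a real such form is computable. The \emph{weak Schanuel conjecture}~\cite{Wal00} states that logarithms of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent.

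\subsection{The Syntax and Semantics of Balanced Programs}

\noindent{\bf The Syntax.}
The valuation is $v\in\Zset^2$. Programs are built from assignments $v:=v+\xi$ by sequential composition, \textbf{if}, \textbf{while}, and demonic and angelic choice. Each \emph{increment} $\xi$ has a fixed distribution on $\Zset^2$ and is sampled afresh at each execution. A test is \emph{linear} (resp.\ \emph{polynomial}) if it is a Boolean combination of linear (resp.\ polynomial) inequalities with integer coefficients.

\smallskip\noindent{\bf The Semantics.}
A configuration consists of a control location and a valuation. The termination time $T$ is the time at which the final location $\out$ is reached. Choices are resolved by two schedulers, the demon and the angel, who see the whole history. A program \emph{terminates almost surely} from a valuation if the angel has a scheduler that ensures $\probm(T<\infty)=1$ against every scheduler of the demon.

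\begin{definition}[Balanced Loops]\label{def:loop}
A \emph{balanced loop} is a program $\while{G}{Q}$ with a linear guard $G$. The body $Q$ is a finite tree of polynomial tests, demonic choices and angelic choices, with one assignment $v:=v+\xi_i$ at each leaf $i$. Every $\xi_i$ has mean zero and a finite third moment, and takes each of the values $(\pm1,0),(0,\pm1)$ with positive probability. Its covariance matrix is denoted by $C_i$.
\end{definition}

Now consider any program with linear tests and without non-determinism. Its \emph{rays} are the half-lines from the origin that are parallel to a coordinate axis or to the boundary line of an inequality in a test. They cut the plane into \emph{sectors}. At the points of a sector that are far enough from both of its rays, every test has a constant truth value. Fixing these values leaves at most one successor for each control location. A cycle of the resulting graph is a \emph{free cycle} of the sector. Its increment is the sum of the increments of its assignments.

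\begin{definition}[Balanced Programs]\label{def:program}
A \emph{balanced program} has linear tests, no non-determinism, and finitely supported increments with rational probabilities. The increment of every free cycle has mean zero and non-singular covariance. It is a \emph{two-counter program} if every assignment changes only one variable and every inequality compares one variable with a constant.
\end{definition}

Individual assignments of a balanced program may be biased, or deterministic like $x:=x+1$. The condition on free cycles is effectively checkable.

\section{Index Based Approach for Single Loops}\label{sec:loop}

Fix a balanced loop. Let $\Theta$ consist of the directions of the axes and the directions in which the top-degree part of some non-zero polynomial in a test of $Q$ vanishes. The \emph{cusps} are the sets $\{|\nu\cdot v|\le r^{1-\varepsilon}\}$, where $\nu$ is a unit normal of a direction in $\Theta$. Outside the cusps, a top-degree part of degree $m$ has modulus at least $\lambda r^{m-m\varepsilon}$. We fix $\varepsilon\in(0,\frac15]$ with $m\varepsilon<1$ for all degrees $m$ that occur. Then, for large $r$ and outside the cusps, the outcome of every test depends only on the arc between consecutive directions of $\Theta$ that contains $\theta$.

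Let $b_i,c_i$ be the functions associated with $C_i$, and put
$f_i(\theta,q)=-(c_i'q+b_i')/c_i$. By~\eqref{eq:polar},
\begin{equation}\label{eq:leaf}
r^2\tr(C_iD^2u)=c_i\cdot\bigl(g''-f_i(\theta,g')\bigr).
\end{equation}
We define $\Phi(\theta,q)$ by evaluating the tree $Q$. Leaf $i$ has value $f_i(\theta,q)$. A test follows its outcome on the arc of $\theta$. A demonic choice takes the minimum, and an angelic choice takes the maximum. Thus, for large $r$ and outside the cusps, the angel can force a leaf with $f_i\ge\Phi$, and the demon can force a leaf with $f_i\le\Phi$.

\begin{lemma}\label{lem:index}
For every $\rho\in\Rset$, the equation $q'=\Phi(\theta,q)+\rho$ has a unique solution $q_\rho$ on $[0,2\pi]$ with integral zero. The map $\rho\mapsto q_\rho(2\pi)-q_\rho(0)$ is an increasing homeomorphism of $\Rset$.
\end{lemma}
\begin{proof}
The function $\Phi$ is piecewise continuous in $\theta$ and $L$-Lipschitz in $q$ for some $L$. The difference $d$ of solutions with parameters $\rho_1\ge\rho_2$ satisfies $d'=k(\theta)d+\rho_1-\rho_2$ with $|k|\le L$. Put $\Lambda=\exp(2\pi L)$. If $\rho_1=\rho_2$ and $d(0)\neq0$, then $d(\theta)/d(0)\in[1/\Lambda,\Lambda]$. So the integral of a solution is an increasing homeomorphism of its initial value, which proves the first claim. The difference $d=q_{\rho_1}-q_{\rho_2}$ has integral zero, so it vanishes somewhere. Integrating from that point in both directions gives $d(2\pi)-d(0)\in2\pi(\rho_1-\rho_2)\cdot[1/\Lambda,\Lambda]$.\qed
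\end{proof}

\begin{definition}[Index]
The \emph{index} of the loop is the unique $\rho^*$ with $q_{\rho^*}(2\pi)=q_{\rho^*}(0)$.
\end{definition}

Intuitively, $\rho^*$ has the sign of the long-run drift of $\log r$ under optimal play. It depends on the increments only through their covariances.

\begin{theorem}[Soundness and Completeness]\label{thm:loop}
A balanced loop terminates almost surely from every valuation if and only if its exit set $\{v\in\Zset^2\mid v\not\models G\}$ is infinite, or is non-empty and $\rho^*\le0$.
\end{theorem}

\noindent{\em Key Proof Ideas.}
A primitive $g$ of $q_{\rho^*}$ is periodic. By~\eqref{eq:leaf}, the appropriate player controls the sign of the drift of $u=\log r+g(\theta)$ outside the cusps. Inside the cusps the drift may have the wrong sign, and we repair this by a small correction that is strongly curved across them. The remaining error is $O(r^{-2-\varepsilon})$. Taking a square root absorbs it even when $\rho^*=0$. The full proof is in Appendix~\ref{app:loop}.

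\begin{example}
Consider the balanced loop
\[
\while{v\ne0}{\textbf{if }x>0\wedge y>0\textbf{ then }v:=v+\xi_1\textbf{ else }v:=v+\xi_2\textbf{ fi}}
\]
where $C_1=\left(\begin{smallmatrix}a&s\\s&d\end{smallmatrix}\right)$ with $a\ne d$, and $C_2$ is the identity. By Lemma~\ref{lem:polar}, solutions of $q'=\Phi$ satisfy $q(2\pi)=(d\,q(0)+2s)/a$. The periodic solution starts at $2s/(a-d)$. Comparing it with the solution $q_0$ shows that $\rho^*\le0$ exactly when its integral, multiplied by $a-d$, is non-negative. By~\eqref{eq:integral}, the loop terminates almost surely from every valuation if and only if
\[
3\pi s+\frac{s(a+d)}{\sqrt{ad-s^2}}\arccos\frac{-s}{\sqrt{ad}}+\frac{a-d}{2}\log\frac ad\ \ge\ 0 .
\]
No linear progress function applies, since the guard lies in no half-plane.\qed
\end{example}

\section{Flux Based Approach for Nested Loops}\label{sec:nested}

Fix a balanced program, and take as initial valuations either one given valuation or all of them. We replace $\out$ by an endless loop that performs a simple random walk. This adds a balanced free cycle to every sector. Since the walk is recurrent, a terminated run almost surely returns to the origin.

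\smallskip\noindent{\bf Checkpoints and Wedges.}
Choose a \emph{base} location on every free cycle, and a large constant $K$. A configuration is a \emph{checkpoint} if $v$ is within distance $K$ of a ray, or if its location is the base of a free cycle of the sector containing $v$. From any configuration a checkpoint is reached in a bounded number of steps. From now on we observe runs only at checkpoints. This gives a Markov chain with bounded jumps.

For a free cycle $\gamma$, the values of its increment $\xi_\gamma$ generate a lattice $L_\gamma$ of rank two. Since $\xi_\gamma$ has mean zero, they generate it also as a semigroup. Choose $K'$ much larger than $K$. A \emph{wedge} is specified by a sector, one of its free cycles $\gamma$, and a coset of $L_\gamma$. It consists of the checkpoints at the base of $\gamma$ whose valuation lies in that sector and coset, at distance more than $K'$ from the rays. From a checkpoint in a wedge, the next step adds $\xi_\gamma$. Any two checkpoints in a wedge can reach each other, along a path near the segment that joins them. Checkpoints outside the wedges are called \emph{boundary checkpoints}.

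\smallskip\noindent{\bf Local Chains.}
Fix a ray, spanned by an integer vector $t$. Let $n$ be the distance from the ray and $\tau$ the coordinate along it. Choose $M\ge1$ with $M\Zset^2\subseteq L_\gamma$ for all $\gamma$. Far out along the ray, transitions commute with translation by $Mt$. Identifying translates gives the \emph{local chain} of the ray, with transition operator $P$. It has finitely many \emph{boundary states}, and one half-cylinder, called an \emph{end}, for each adjacent wedge. So each wedge has two ends, one at each of its rays. A checkpoint far from the origin \emph{projects} to a state of the local chain of its nearest ray. Let $\delta$ be the expected change of $\tau$ from a state. It vanishes on the ends.

On an end, $n$ moves as a non-degenerate zero-mean walk. So the local chain returns to its boundary states almost surely. It therefore has finitely many recurrent classes and almost surely enters one. Each end is contained in one recurrent class or is transient. We call the recurrent classes of all the local chains \emph{vertices}, and the finite ones \emph{traps}. In every vertex $j$ choose a boundary state $o_j$, and let $m_j$ be the invariant measure on $j$ with $m_j(o_j)=1$. We write $m_j(f)$ for the integral of $f$. For an end $E\subseteq j$, put
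\[
w_E=m_j\bigl((P-I)(n\one_E)\bigr).
\]
This is a finite sum. Given a real value $z_j$ for each vertex, let $H_z$ assign to each state the expected value of the vertex that is eventually entered.

\begin{lemma}\label{lem:local}
Every $w_E$ is positive. Along every end $E$, the function $H_z$ has a limit $z(E)$. This limit is a convex combination of the $z_j$, in which $z_j$ has positive coefficient exactly when $j$ is accessible from $E$. These coefficients and the numbers $w_E$ and $m_j(\delta)$ are computable algebraic numbers.
\end{lemma}

The proof is in Appendix~\ref{app:nested}.

\smallskip\noindent{\bf Fluxes and Gains.}
Consider a wedge with angles $\alpha<\beta$ and ends $E_\alpha,E_\beta$, whose cycle has covariance $C$. Let $g$ solve $(cg'+b)'=0$ with $g(\alpha)=z(E_\alpha)$ and $g(\beta)=z(E_\beta)$. By~\eqref{eq:integral}, we have $g'=(\kappa-b)/c$ with
\begin{equation}\label{eq:kappa}
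\kappa=\frac{\sqrt{\det C}}{\varphi}\Bigl(z(E_\beta)-z(E_\alpha)-\frac12\log\frac{c(\beta)}{c(\alpha)}\Bigr).
\end{equation}
The inward slopes are $s(E_\alpha)=g'(\alpha)$ and $s(E_\beta)=-g'(\beta)$. The \emph{flux} at a vertex $j$ is
\begin{equation}\label{eq:flux}
J_j(z)=m_j(\delta)+\sum_{E\subseteq j}w_E\,s(E).
\end{equation}
By Lemma~\ref{lem:local} and~\eqref{eq:kappa}, $J(z)=Az+J(0)$, where $A$ has zero row sums and non-negative off-diagonal entries. For $k\ne j$, we have $A_{jk}>0$ exactly when some wedge has one end in $j$ and $k$ is accessible from its other end. Thus $A$ generates a finite continuous-time Markov chain on the vertices.

\begin{definition}[Gain]
Let $\Cl$ be a closed irreducible class of $A$ with stationary distribution $\mu$. Its \emph{gain} is $\sum_{j\in\Cl}\mu_jJ_j(z)$, which does not depend on $z$. The class is \emph{live} if infinitely many reachable checkpoints project into its vertices.
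\end{definition}

A trap $j$ forms a closed class by itself, with gain $m_j(\delta)$.

\begin{theorem}[Soundness and Completeness]\label{thm:nested}
A balanced program terminates almost surely from its initial valuations if and only if
\begin{compactitem}
\item[(N1)] $\out$ can be reached from every reachable configuration, and
\item[(N2)] no live class has positive gain.
\end{compactitem}
\end{theorem}

\noindent{\em Key Proof Ideas.}
On each wedge we use $\log r+g(\theta)$. Near a ray we glue these functions together by solving Poisson equations for the local chain. The flux is the obstruction to doing this without creating drift. A further term of order $r^{-1/2}$ absorbs the gluing errors, which settles the case of zero gain. For positive gain, we must also bound the probability that the run leaks out of the class. The full proof is in Appendix~\ref{app:nested}.

\smallskip
One case of~\eqref{eq:flux} is useful in examples. Suppose that a vertex consists of a single loop that crosses the ray unaffected, that its assignments have mean zero, and that $L_\gamma=\Zset^2$. Then $m_j(\delta)=0$. The signed distance from the ray is harmonic, so the two weights $w_E$ are equal. Hence the flux is a positive multiple of the jump of $g'$ across the ray.

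\begin{example}
Let $\xi_1,\dots,\xi_4$ be finitely supported integer samples with rational probabilities, mean zero and standard deviations $\sigma_1,\dots,\sigma_4$. Suppose that each can take the values $-1,0,1$. Consider the two-counter program
\[
\begin{array}{l}
\textbf{while }x\ne0\vee y\ne0\textbf{ do}\\
\qquad\while{x\ne0}{x:=x+\xi_1;\ y:=y+\xi_2};\\
\qquad\while{y\ne0}{x:=x+\xi_3;\ y:=y+\xi_4}\\
\textbf{od}
\end{array}
\]
Apart from the vertices of $\out$, there are four, and they form one class. They are the first inner loop on the two halves of the $x$-axis, and the second inner loop on the two halves of the $y$-axis. Give the former the value $0$ and the latter the value $\log(\sigma_1/\sigma_2)$. By~\eqref{eq:kappa}, the former have flux zero, and the flux of the latter has the sign of $\log(\sigma_2\sigma_3/(\sigma_1\sigma_4))$. So the program terminates almost surely from every valuation if and only if $\sigma_2\sigma_3\le\sigma_1\sigma_4$. Each inner loop on its own always terminates almost surely.\qed
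\end{example}

\section{Algorithmic Methods}

Numerical approximation cannot recognize a zero index or gain, so we compute their signs exactly.

\begin{theorem}[Single Loops]\label{thm:decloop}
Given a balanced loop and its rational covariance matrices, it is decidable whether it terminates almost surely from every valuation.
\end{theorem}
\begin{proof}
Emptiness and finiteness of the exit set are decidable in Presburger arithmetic. By Theorem~\ref{thm:loop}, it remains to decide whether $\rho^*\le0$. For the solution of $q'=\Phi(\theta,q)$ with $q(0)=p$, let $\Pi(p)=q(2\pi)$ and $S(p)=\int_0^{2\pi}q$. By Lemma~\ref{lem:index} and its proof, $S$ is increasing with a unique zero $p^*$, and $\rho^*\le0$ if and only if $\Pi(p^*)\ge p^*$.

We first bound the number of times a solution switches between leaves. Represent $\theta$ by the point $e(\theta)$, so that $\Phi$ is semialgebraic. Write $f_i-f_j=B_1(\theta)q+B_0(\theta)$. Compute a subdivision of the circle, refining $\Theta$, such that the following holds on each open arc and for all $i,j$. The functions $B_0$ and $B_1$ have constant sign. If $B_1\ne0$ and $Y=-B_0/B_1$, then $Y'-\Phi(\theta,Y)$ also has constant sign. If this last sign is non-zero, a solution meets the graph of $Y$ at most once on the arc. If it is zero, a solution coincides with $Y$ or avoids it, by uniqueness.

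So we can compute an $N$ such that every solution splits into at most $N$ pieces, each shorter than $\pi$, on which all differences $f_i-f_j$ have constant sign. On each piece $\Phi=f_i$ for a fixed $i$, and hence $q=(\kappa-b_i)/c_i$ for a constant $\kappa$. By quantifying over the break directions and the constants, we express the graph of $\Pi$ in the first-order theory of the reals. Quantifier elimination~\cite{BPR06} then presents $\{p\mid\Pi(p)\ge p\}$ as a finite union of points and intervals with algebraic endpoints.

For each such point or endpoint $p$, we can compute algebraic break directions and constants for its solution. By~\eqref{eq:integral}, $S(p)$ is a linear form in logarithms of algebraic numbers with algebraic coefficients. Baker's theorem gives its sign, which tells whether $p<p^*$, $p=p^*$ or $p>p^*$. This decides whether $p^*$ lies in the set.\qed
\end{proof}

\begin{theorem}[Nested Loops]\label{thm:decnested}
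Consider almost-sure termination from a given valuation, or from all valuations.
\begin{compactenum}
\item It is decidable for balanced two-counter programs.
\item For all balanced programs, there is an algorithm whose answer is correct whenever it halts, and which always halts if the weak Schanuel conjecture holds.
\end{compactenum}
\end{theorem}
\begin{proof}
In the graph of checkpoints, contract each wedge to one node. This preserves reachability. What remains is a finite set together with finitely many half-strips, along which the edges are eventually periodic. We represent it by a one-counter automaton. The counter stores the position along a strip and changes freely in the states that represent wedges. The first checkpoints of the initial runs form an ultimately periodic set, and so do the checkpoints at $\out$. Forward and backward reachability sets of such sets are effectively ultimately periodic~\cite{BEM97}. So (N1) and liveness are decidable.

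By Lemma~\ref{lem:local}, we can compute the closed classes of $A$. By~\eqref{eq:kappa}, the entries of $A$ are linear combinations of the numbers $1/\varphi$ of the wedges. The entries of $J(0)$ are linear combinations of $1$ and the numbers $\log(c(\beta)/c(\alpha))/\varphi$. All coefficients are computable algebraic numbers.

In a two-counter program the sectors are quadrants and the covariances are diagonal, so every $\varphi$ equals $\pi/2$. Then $\pi A$ is algebraic, and so is each stationary distribution. Hence $\pi$ times a gain is a linear form, with algebraic coefficients, in $\pi=-i\log(-1)$ and logarithms of rationals. Baker's theorem gives its sign.

In general, a stationary distribution is proportional to the vector of diagonal cofactors of $-A$ restricted to the class, and these cofactors are positive. So each gain has the sign of a computable polynomial, with algebraic coefficients, in logarithms of algebraic numbers. We run two searches in parallel. The first approximates the value until its sign is apparent. The second enumerates integer linear relations among the logarithms, verifies each exactly, and stops when the relations found make the polynomial vanish identically. The first search halts if the value is non-zero. Under the conjecture, the second halts if it is zero.\qed
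\end{proof}

\section{Applicability of Our Approaches}

We examine two of the assumptions. First, the number theory in Theorem~\ref{thm:decnested} is inherent in the problem.

\begin{proposition}\label{prop:hard}
Let $\theta_-,\theta_+\in(0,\pi/2)$ have rational tangents, and let $a_-,a_+$ be positive rationals. One can construct a balanced program that terminates almost surely from every valuation if and only if $\theta_+\log a_-+\theta_-\log a_+\le0$.
\end{proposition}
\begin{proof}
Let $R_-,R_0,R_+$ be the closed rays at angles $-\theta_-,0,\theta_+$, and let $\xi$ be the step of the simple random walk. Choose rational positive definite matrices $C_\pm$ with $c(\pm\theta_\pm)/c(0)=a_\pm$. This is possible because the values of a positive definite form on two independent vectors can be prescribed. After subtracting a small multiple of the identity and completing squares, $C_\pm$ is a positive rational combination of matrices $tt^{\mathrm T}$ with integer $t$, including both unit vectors. So there are symmetric finitely supported increments $\xi_\pm$ that allow all unit steps and have covariance proportional to $C_\pm$. The program is
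\[
\begin{array}{l}
\textbf{while }v\ne0\textbf{ do}\\
\qquad\while{v\notin R_-\cup R_+}{v:=v+\xi};\\
\qquad\textbf{if }v\in R_-\textbf{ then }\while{v\notin R_0}{v:=v+\xi_-}\\
\qquad\textbf{else }\while{v\notin R_0}{v:=v+\xi_+}\textbf{ fi}\\
\textbf{od}
\end{array}
\]
It is balanced and satisfies (N1). The ends of an inner loop at a ray where it stops are absorbed by the vertex of the next loop. In the last two loops take $g=\frac12\log(c(\theta)/c(0))$. In the first, let $g$ be affine between the three rays, with value $0$ on $R_0$ and $\frac12\log a_\pm$ on $R_\pm$. At $\out$ take $g=0$. These functions match at all ends, so they arise from a vector $z$.

All fluxes vanish except at the vertex of the first loop on $R_0$. There the flux is a positive multiple of $\log a_-/\theta_-+\log a_+/\theta_+$. This vertex is accessible from all vertices other than those of $\out$, and it cannot access those. So it lies in a live closed class, and Theorem~\ref{thm:nested} gives the claim.\qed
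\end{proof}

Two termination queries therefore decide whether $\theta_+\log a=\theta_-\log a'$ for positive rationals $a,a'$. This is the vanishing of a $2\times2$ determinant of logarithms of algebraic numbers, which is the subject of the open four exponentials conjecture~\cite{Wal00}. We know of no unconditional algorithm for it.

Second, zero mean alone does not give decidability.

\begin{proposition}
If Definition~\ref{def:program} is relaxed to allow singular covariances, then almost-sure termination from a given valuation is undecidable.
\end{proposition}
\begin{proof}
Let $\pm$ denote a fair random sign. The loop $\while{x\ge p}{v:=v\pm(p,-1)}$ takes $(N,0)$ almost surely to $(N\bmod p,\lfloor N/p\rfloor)$. After testing the remainder $i$, a constant increment and the loop $\while{y\ge1}{v:=v\pm(k_i,-1)}$ produce $(k_i\lfloor N/p\rfloor+l_i,0)$ for any chosen integers $k_i,l_i$. An outer loop with guard $x\ge2$ thus iterates any generalized Collatz map on the positive integers. Its free cycles are the inner loops, which have mean zero. Whether such an iteration reaches $1$ is undecidable~\cite{Con72}.\qed
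\end{proof}

\section{Related Works}\label{sec:related}

\noindent{\em Supermartingale-Based Approaches.}
The rules of~\cite{CS13,CFNH16,HFC18,MMKK18,HFCG19,MS25} apply to any number of variables, but they require a certificate to be found. For our two classes, the certificates of termination and of non-termination are derived from the program.

\smallskip\noindent{\em Non-homogeneous Random Walks.}
Concave functions of $\log r$ go back to Lamperti~\cite{Lam60}; see also~\cite{MPW16}. Induced chains along boundary rays are central to the work of Fayolle, Malyshev and Menshikov~\cite{FMM95}. Zero-drift walks in a quadrant, with one interior law and reflection at the axes, are classified there and in~\cite{AFM95}. They correspond to one wedge and two vertices in Section~\ref{sec:nested}. MacPhee and Menshikov~\cite{MM03} treat critical walks with non-zero drifts on two-dimensional complexes. Peres, Popov and Sousi~\cite{PPS13} study how adaptive choice among zero-mean laws affects recurrence. Gamarnik~\cite{Gam02} proves that stability of walks in orthants of arbitrary dimension is undecidable.

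\smallskip\noindent{\em Diffusions.}
Averaging the drift of $\log r$ over the angular motion is due to Khasminskii~\cite{Kha67}. Bass and Pardoux~\cite{BP87} study diffusions with piecewise constant covariance. Armstrong, Sirakov and Smart~\cite{ASS11} relate the recurrence of diffusion games to the sign of a scaling exponent, which plays the role of our index. Our fluxes are discrete analogues of the gluing conditions of Freidlin and Wentzell~\cite{FW93}. What we add is the exact analysis of discrete programs with non-determinism or arbitrary control flow, including the critical cases, and the decision procedures.

\section{Conclusion}

We gave exact criteria for almost-sure termination of balanced loops and balanced programs over two integer variables. They are decidable for balanced loops with rational covariances and for balanced two-counter programs. For all balanced programs they are decidable under the weak Schanuel conjecture. We have not treated nesting combined with non-determinism, free cycles with non-zero mean, or more than two variables.

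\appendix

\section{Proofs for Single Loops}\label{app:loop}

We prove Theorem~\ref{thm:loop}. If the exit set is empty, the loop never terminates. Assume it is non-empty. From any fixed valuation, a sequence of unit steps leads to the exit set, with probability bounded below over all schedulers. So by L\'evy's zero-one law, almost every non-terminating run escapes.

\smallskip\noindent{\bf A Taylor Estimate.}
Let $r$ be large, let $\xi=\xi_i$, and let $\mathcal A$ be the event $|\xi|\le r^{1-\varepsilon}/2$. The third moment gives $\expv(|\xi|^k;\mathcal A^c)=O(r^{-(3-k)(1-\varepsilon)})$ for $k=0,1,2$. Consider a function $Y$ on the ball of radius $r^{1-\varepsilon}/2$ about $v$. Suppose that $DY=O(r^{-1})$ and that $DY$ has Lipschitz constant $O(r^{-2})$. Then $\expv(\Delta Y;\mathcal A)=O(r^{-2})$. If also $D^2Y$ has Lipschitz constant $O(r^{-3+\varepsilon})$, then
\begin{equation}\label{eq:taylor}
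\expv(\Delta Y;\mathcal A)=\tfrac12\tr(C_iD^2Y(v))+O(r^{-2-\varepsilon}).
\end{equation}
For any function $V$ on $\Zset^2$ of at most logarithmic growth,
\begin{equation}\label{eq:big}
\expv(|\Delta V|;\mathcal A^c)=O(r^{-3+3\varepsilon}\log r)=o(r^{-2-\varepsilon}).
\end{equation}
The functions $u$ and $U$ below are set to zero at the origin.

\smallskip\noindent{\bf Finite Exit Set.}
Let $g$ be a primitive of $q_{\rho^*}$ and put $u=\log r+g(\theta)$. Then $g$ is periodic, $g'$ is Lipschitz, and $g''$ is Lipschitz between consecutive directions of $\Theta$. So~\eqref{eq:taylor} applies to $u$ outside the cusps, and $\expv(\Delta u;\mathcal A)=O(r^{-2})$ inside them.

For each normal $\nu$ put $n=\nu\cdot v$, $m=r^{1-\varepsilon}$ and $N_\nu=\sqrt{n^2+m^2}$. Then
\[
D^2N_\nu=N_\nu^{-3}\,(m\nu-nDm)(m\nu-nDm)^{\mathrm T}+O(r^{-1-\varepsilon}).
\]
The first term is positive semidefinite. In the cusp $|n|\le m$, its trace against $C_i$ is at least $\lambda/m$. Let $W=r^{-1-\varepsilon}\sum_\nu N_\nu$. Its derivatives of orders $0,1,2,3$ are $O(r^{-\varepsilon})$, $O(r^{-1-\varepsilon})$, $O(r^{-2})$ and $O(r^{-3+\varepsilon})$, so~\eqref{eq:taylor} applies to it. Moreover, $\tr(C_iD^2W)\ge-O(r^{-2-\varepsilon})$ everywhere, and $\tr(C_iD^2W)\ge\lambda r^{-2}$ in the cusps.

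Let $U=u+\varsigma BW$, where $\varsigma\in\{-1,1\}$ and $B$ is a large constant. For large $r$ and every leaf $i$, we obtain $\varsigma\,\expv(\Delta U;\mathcal A)\ge r^{-2}$ in the cusps. Outside them, \eqref{eq:leaf} gives
\begin{equation}\label{eq:outside}
\varsigma\,\expv(\Delta U;\mathcal A)\ \ge\ \frac{\varsigma\,c_i}{2r^2}\bigl(\Phi(\theta,g')+\rho^*-f_i(\theta,g')\bigr)-O(r^{-2-\varepsilon}).
\end{equation}
On $\mathcal A$ we have $\Delta U=Du\cdot\xi+O(r^{-1-\varepsilon}|\xi|)=o(1)$. Since $|Du|\ge1/r$, the quantity $\expv((\Delta U)^2;\mathcal A)$ lies between two positive multiples of $r^{-2}$.

Suppose $\rho^*\le0$. Take $\varsigma=-1$, and let the angel force $f_i\ge\Phi$ at $(\theta,g'(\theta))$ outside the cusps. Then $\expv(\Delta U;\mathcal A)\le O(r^{-2-\varepsilon})$. For $V=\sqrt{\max(U,0)}$, Taylor's formula and~\eqref{eq:big} give
\[
\expv\Delta V\le O(r^{-2-\varepsilon})-\lambda r^{-2}(\log r)^{-3/2}<0
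\]
outside a ball. By (S1), almost no run escapes. So the loop terminates almost surely.

Suppose $\rho^*>0$. Take $\varsigma=1$, and let the demon force $f_i\le\Phi$ outside the cusps. Then $\expv(\Delta U;\mathcal A)\ge\lambda r^{-2}$. Let $V=\min(1,\exp(-\omega U))$ with a small $\omega\in(0,\varepsilon]$. Then
\[
\expv\Delta V\le-\lambda r^{-2-\omega}+o(r^{-2-\varepsilon})<0
\]
outside a ball that contains the exit set. By (S2), a run that starts far enough away avoids this ball with positive probability, whatever the angel does.

\smallskip\noindent{\bf Infinite Exit Set.}
The exit set is semilinear, so it contains a progression $v_0+\Nset t$ with $t\ne0$. Fix any schedulers. Let $D$ be the cone of directions within a small angle $\eta$ of $t$, and let $\theta_1$ be the direction of $-t$. Choose a smooth periodic $g$, even about $\theta_1$, with $g'=-\sinh(B(\theta-\theta_1))$ outside $D$. There $g''\le-B(1+|g'|)/2$. For large $B$, equations~\eqref{eq:leaf}, \eqref{eq:taylor} and~\eqref{eq:big} show that $\max(\log r+g,0)$ has negative drift outside $D$ and a ball, for every leaf. By (S1), almost every escaping run visits $D$ infinitely often. By L\'evy's zero-one law, it suffices to bound from below the termination probability from the far points of $D$.

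Start at such a point, of norm $r$. Let $n$ be the signed distance from the line $v_0+\Rset t$, so that initially $|n|\le2\eta r$. By Taylor's formula, $|n|^{1/2}$ has negative drift while $|n|$ exceeds some constant $K$. Let $\sigma$ be the first time that $|n|\le K$ or $|n|\ge32\eta r$, where we let the run continue past termination. By (S2), the second alternative has probability at most $\frac14$.

The square $n^2$ has drift at least $\lambda$. For every $B>0$, the largest squared increment up to time $\sigma\wedge k$ has expectation at most $B^2+O(1/B)\,\expv(\sigma\wedge k)$. Hence
\[
\lambda\,\expv(\sigma\wedge k)\le2(32\eta r)^2+2B^2+O(1/B)\,\expv(\sigma\wedge k).
\]
Taking $B$ to be a large constant gives $\expv\sigma=O(\eta^2r^2)$ for large $r$, with a constant independent of $\eta$. Since $v$ is a martingale, its displacement at time $\sigma$ exceeds $r/2$ with probability $O(\eta^2)$. This is at most $\frac14$ for small $\eta$. So with probability at least $\frac12$ the run comes within bounded distance of the progression. From there a bounded number of unit steps reaches it.\qed

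\section{Proofs for Nested Loops}\label{app:nested}

\subsection{The Local Chains}

\noindent{\bf Harmonic Functions on an End.}
An end is half of a coset of the group $L_\gamma/\Zset Mt$, which is the product of $\Zset$ and a finite group. Let $h$ be bounded, with $Ph=h$ far out on the end. Decompose $h$ along the characters of the finite factor. Each component satisfies a linear recurrence with constant algebraic coefficients. A characteristic root of modulus one yields a character of the group that equals $1$ on all values of $\xi_\gamma$. These values generate the group, so the character is trivial.

Therefore $h$ equals a constant plus $O(\psi^2)$, where $\psi=\exp(-\eta n)$ and $\eta>0$ is fixed small enough for all ends. Moreover, these bounded solutions form a finite-dimensional space with a computable algebraic basis.

\smallskip\noindent{\bf The Poisson Equation.}
For a function $f=O(\psi)$, let $Rf$ assign to each state the expected sum of $f$ over the times strictly before the first visit to a state $o_j$. Far out on an end, $P\psi$ is $\psi$ times a constant larger than one, by Jensen's inequality. Since $\psi$ is bounded, the expected sum of $\psi$ before the return to a fixed finite set is bounded over all starting states. The chain induced on that finite set reaches some $o_j$ in bounded expected time. So $Rf$ is bounded. Conditioning on the first step gives
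\begin{equation}\label{eq:poisson}
f+(P-I)Rf=\sum_jm_j(f)\,\one_{o_j},
\end{equation}
because $m_j(f)$ is the expected sum of $f$ over one excursion from $o_j$.

\smallskip\noindent{\bf Proof of Lemma~\ref{lem:local}.}
For $E\subseteq j$, the function $h=n\one_E+R(P-I)(n\one_E)$ is bounded below and unbounded above on $j$. By~\eqref{eq:poisson} it satisfies $(P-I)h=w_E\one_{o_j}$ there. On a recurrent class, a superharmonic function that is bounded below is constant. Hence $w_E>0$.

The function $H_z$ is bounded and harmonic, so its limits exist. If $j$ is accessible from $E$, the probability of entering $j$ is positive at every state of $E$. From far out in $E$, the chain almost surely visits a fixed finite subset of $E$. So the limit of this probability is positive. If $j$ is not accessible, the probability is zero throughout $E$.

The hitting distribution of a finite set that contains all $o_j$ is the unique bounded solution of a Dirichlet problem. By the description of bounded solutions on the ends, this problem is a finite linear system over the algebraic numbers. Solving it gives the limits $z(E)$. It also gives each value of $m_j$, which is a ratio of two such hitting probabilities after one step. Finally, $w_E$ and $m_j(\delta)$ are finite algebraic combinations of values of $m_j$.\qed

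\subsection{The Lyapunov Function}

Fix values $z$, a number $\rho\ge0$ and a sign $\varsigma$. Let $\one_{\mathrm{tr}}$ indicate the transient states. On every local chain put
\[
h_0=H_z-\rho R(\psi\one_{\mathrm{tr}}),\qquad\text{so that}\qquad(P-I)h_0=\rho\psi\one_{\mathrm{tr}}.
\]
This function is constant on each vertex. Far out on a transient end, it is harmonic after subtracting a multiple of $\psi$. So along every end $E$ it has a limit $z_\rho(E)$, with error $O(\psi)$. For $\rho=0$ the error is $O(\psi^2)$.

On each wedge, let $g$ solve $(cg'+b)'=\rho$ with boundary values $z_\rho(E_\alpha)$ and $z_\rho(E_\beta)$. Define the slopes $s(E)$ and the fluxes $J_j^\rho$ from $g$ as in~\eqref{eq:flux}. They are continuous in $\rho$, and $J_j^0=J_j(z)$. Let $F_1=\sum_Es(E)\,n\one_E$ and $F_2=\sum_En\one_E$. For a small constant $a>0$ put
\[
h_1=F_1+R\bigl(\delta+(P-I)F_1\bigr),\qquad h_2=F_2+R\bigl((P-I)F_2-a\psi\bigr).
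\]
By~\eqref{eq:poisson} and the positivity of the $w_E$,
\begin{equation}\label{eq:h}
\delta+(P-I)h_1=\sum_jJ_j^\rho\one_{o_j},\qquad(P-I)h_2\ge a\psi\ \text{ outside traps}.
\end{equation}
Far out on an end, $(P-I)h_2=a\psi$, and $h_1-F_1$ is bounded and harmonic.

At a boundary checkpoint far from the origin, define
\begin{equation}\label{eq:Ub}
U=\log\tau+h_0+\frac{h_1}{\tau}+\frac{\varsigma h_2}{\tau^{3/2}}.
\end{equation}
On a wedge, define
\begin{align}
U={}&\log r+g(\theta)+\frac{\varsigma}{\sqrt r}\cdot\frac{(\theta-\alpha)(\beta-\theta)}{\beta-\alpha}\nonumber\\
&+\sum_{E\in\{E_\alpha,E_\beta\}}\zeta_E(\theta)\Bigl(h_0-z_\rho(E)+\frac{h_1-F_1}{\tau}+\frac{\varsigma(h_2-F_2)}{\tau^{3/2}}\Bigr).\label{eq:Uw}
\end{align}
Here $\zeta_E$ is a smooth cutoff that equals $1$ near the ray of $E$ and vanishes beyond a third of the angle. Each summand is evaluated in the local chain of that ray. Near the origin we put $U=0$. Thus $U=\log r+O(1)$ for large $r$.

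We claim that, for large $r$ and with all local quantities taken at the nearest ray,
\begin{equation}\label{eq:drift}
\expv\Delta U=\frac{\rho}{2r^2}+\rho\psi\one_{\mathrm{tr}}+\sum_j\frac{J_j^\rho}{\tau}\one_{o_j}+\frac{\varsigma(P-I)h_2}{\tau^{3/2}}+O\bigl(\psi r^{-2}+r^{-5/2}\bigr).
\end{equation}
First let $n$ be bounded by a large constant. The angle to the ray is $n/\tau+O(r^{-3})$, so~\eqref{eq:Uw} agrees with~\eqref{eq:Ub} up to $O(r^{-2})$. Jumps are bounded, so $\expv\Delta\log\tau=\delta/\tau+O(r^{-2})$. Then~\eqref{eq:h} gives~\eqref{eq:drift}, since $\psi$ is bounded below here.

For larger $n$, the step is $\xi_\gamma$ and stays in the wedge. We treat the terms of~\eqref{eq:Uw} in turn.
\begin{compactitem}
\item The first line has drift $\rho/(2r^2)+O(r^{-5/2})$, by~\eqref{eq:polar} and Taylor's formula.
\item The $h_0$-term has drift $\zeta_E\rho\psi\one_{\mathrm{tr}}$, up to an error that is exponentially small in $r$.
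\item In the $h_1$-term, the factor $h_1-F_1$ is bounded and harmonic with increments $O(\psi^2)$. The factor $\zeta_E/\tau$ has increments $O(r^{-2})$ and drift $O(r^{-3})$. So the product has drift $O(\psi r^{-2}+r^{-3})$.
\item In the $h_2$-term, $h_2-F_2$ is bounded and $\zeta_E/\tau^{3/2}$ has increments $O(r^{-5/2})$. So the drift is $\varsigma\zeta_Ea\psi/\tau^{3/2}+O(r^{-5/2})$.
\end{compactitem}
Where $\zeta_E\ne1$, the function $\psi$ is exponentially small in $r$. This proves~\eqref{eq:drift}. The same estimates give
\begin{equation}\label{eq:jump}
\Delta U=O\bigl(\psi\one_{\mathrm{tr}}+r^{-1}\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:nested}}

By solving the Poisson equation of the finite generator $A$, choose $z$ as follows. On each closed class, every $J_j(z)$ equals the gain of the class. At all other vertices, $J_j(z)=0$.

\smallskip\noindent{\bf Sufficiency.}
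Assume (N1) and (N2). A run that does not escape visits some configuration infinitely often, so by (N1) it almost surely terminates. It remains to show that almost no run escapes.

Take $\rho=0$ and $\varsigma=-1$. By (N2), outside a large ball no reachable checkpoint projects into a vertex of positive flux. At reachable checkpoints outside this ball and outside traps, \eqref{eq:h} and~\eqref{eq:drift} give
\[
\expv\Delta U\le-\lambda\psi r^{-3/2}+O(r^{-5/2}).
\]
Let $B$ be a large constant. If $\psi\ge B/r$, then $\expv\Delta U\le0$, and $\expv\Delta\sqrt U\le0$ by Jensen's inequality. If $\psi<B/r$, then we are in a wedge and $\Delta h_0=O(\psi^2)=O(r^{-2})$. Hence $\Delta U=D(\log r+g)\cdot\xi_\gamma+O(r^{-3/2})$. The covariance is non-singular, so $\expv(\Delta U)^2\ge\lambda r^{-2}$. Therefore, after enlarging the ball,
\[
\expv\Delta\sqrt U\le O(r^{-5/2})-\lambda r^{-2}(\log r)^{-3/2}<0.
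\]
By (S1), almost every escaping run enters a trap after its last visit to the ball, and then stays in that trap. In such a trap $j$, the function $\tau+R\delta$ is bounded below. By~\eqref{eq:poisson} it has drift $m_j(\delta)\one_{o_j}\le0$. So it almost surely does not tend to infinity, and almost no run escapes.

\smallskip\noindent{\bf Necessity.}
Condition (N1) is clearly necessary. Let $\Cl$ be a live class with positive gain. Fix a large ball, and start from a reachable checkpoint, much farther out, that projects into $\Cl$. It suffices to show that the run avoids the ball with positive probability, because a terminated run almost surely enters it.

If $\Cl$ is a trap, then $\tau$ is an additive functional of a finite irreducible chain with positive mean. The claim follows from the strong law of large numbers.

Otherwise $\Cl$ contains no trap. Take $\varsigma=1$, and take $\rho>0$ so small that $J_j^\rho>0$ for all $j\in\Cl$. Call a checkpoint outside the ball \emph{good} if all vertices accessible from its projection belong to $\Cl$. At good checkpoints, \eqref{eq:h} and~\eqref{eq:drift} give $\expv\Delta U\ge\lambda(r^{-2}+\psi\one_{\mathrm{tr}})$. By~\eqref{eq:jump}, for a small $\omega\in(0,\frac14]$ the function $V=\exp(-\omega U)$ satisfies
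\begin{equation}\label{eq:V}
\expv\Delta V\le-\lambda\,r^{-\omega}\psi\one_{\mathrm{tr}}\le0
\end{equation}
at all good checkpoints.

Call a wedge \emph{foreign} if neither of its ends lies in a vertex of $\Cl$. Stop the run when it enters the ball, or when a stay in a foreign wedge that began at radius $r$ has lasted $\sqrt r$ steps.

Until it is stopped, the run is good. Indeed, goodness is preserved while the nearest ray stays the same. The nearest ray changes only near the bisector of a wedge, and in a foreign wedge the run is stopped before it gets there. From either end of a wedge that is not foreign, only vertices of $\Cl$ are accessible, because $\Cl$ is closed under $A$.

By~\eqref{eq:V} and (S2), the first kind of stop has probability $O(V(\mathrm{start}))$. For the second kind, note that a foreign wedge can be entered only from a boundary checkpoint whose projection is transient, since vertices are closed under $P$. During the stay, $n$ is a non-degenerate zero-mean walk with bounded steps that starts at bounded distance from $K'$. Such a stay lasts $k$ steps with probability $O(k^{-1/2})$; see, for instance,~\cite[Proposition 1]{HFC18}. So each stay causes a stop with probability $O(r^{-1/4})=O(r^{-\omega})$. Summing~\eqref{eq:V} shows that the expected sum of $r^{-\omega}$, over all visits to transient boundary checkpoints before the stop, is $O(V(\mathrm{start}))$. Hence the second kind of stop also has probability $O(V(\mathrm{start}))$.

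Since $\Cl$ is live, the starting checkpoint can be chosen so that $V(\mathrm{start})$ is arbitrarily small. Then with positive probability the run is never stopped, and so it never enters the ball.\qed

\end{document}
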